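\documentclass[aps,pre,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Nested bistability regions in the rate equations of Erd\H{o}s--R\'enyi and regular random neuronal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Degree heterogeneity shifts the transitions of neuronal networks. Lopes and Goltsev reported, for a few parameter values, that activity jumps at lower noise in Erd\H{o}s--R\'enyi (ER) networks than in regular random (RR) networks. We determine how far this observation extends within the infinite-size rate equations, where excitatory and inhibitory neurons share one noisy response. For every such response and every common integer mean degree $c$, we prove that the RR network has at least as many steady states as the ER network. For threshold neurons whose noise has a positive density, each upward ER jump is therefore followed by an RR jump at strictly higher noise. We then let the in-degree be Poisson with a random mean $cW$. The bistability region lies inside that of the RR network for all responses and all $c$ if and only if $\ln W$ is constant or has a log-concave density. The inequality between the numbers of steady states always holds if and only if $\ln W$ is constant or has a P\'olya frequency density. For Gaussian noise with fixed variance and fixed synapses, the first ER and RR jumps are separated by a noise interval of order $1/(c\sqrt{\ln c})$ at large $c$. Finally, examples show that other heterogeneities can delay the jump, and that the ER and RR windows of oscillatory instability need not be nested.
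\end{abstract}

\maketitle

\section{Introduction}

Neurons differ widely in the number of synapses they receive. Network models represent this by drawing connections independently, as in Erd\H{o}s--R\'enyi (ER) networks, or neglect it by giving every neuron the same number of inputs, as in regular random (RR) networks. It is useful to know which consequences of this choice are independent of the details of the neurons.

Lopes and Goltsev \cite{LG} compared the two topologies in a model of stochastic excitatory and inhibitory neurons \cite{Goltsev,Lee}. At mean degree $1000$ and three fractions of excitatory neurons, they found numerically that the ER network jumps to high activity at slightly lower noise. They proposed degree heterogeneity as the cause. Simulations of scale-free networks point in the same direction \cite{Holstein}. Convexity arguments have explained other effects of input fluctuations and of degree heterogeneity \cite{Buendia,Wainrib}. The closest rigorous work that we know compares the thresholds of one monotone rule, bootstrap percolation, on random trees of equal mean degree \cite{Bollobas}. Classical inequalities also compare binomial and Poisson averages of convex functions \cite{Hoeffding} and of step functions \cite{Anderson}. With inhibition, however, the response to the number of active inputs need be neither convex nor monotone, and these results do not apply.

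Here we prove a comparison that needs no assumption on the shape of a noisy response shared by both populations. In the rate equations, the number of steady states of the ER network is a lower bound for that of the RR network with the same mean degree. The order of the jumps follows. We then ask whether heterogeneity alone is the reason, and find that it is not. Among mixed Poisson degree distributions, we characterise exactly those for which the comparison holds for all responses and mean degrees. For Gaussian noise we also find the size of the effect at large degree, and show that it has no counterpart for the onset of oscillations.

The main tools are classical. Our use of Rolle's theorem is Laguerre's device of the polar derivative \cite{PS}, applied along the binomial interpolation used in Ref.~\cite{Anderson}. The characterisation rests on theorems of Schoenberg and Ibragimov, stated in Sec.~\ref{tools}. To our knowledge, the comparison of steady states and its converses are new.

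\section{Model}

We use the model of Ref.~\cite{LG}. Fractions $g_e$ and $g_i=1-g_e$ of the neurons are excitatory and inhibitory. A neuron in population $a$ updates at rate $\mu_a$. If $k$ excitatory and $l$ inhibitory presynaptic neurons are active, the update leaves it active with probability $F(k,l)$. We call $F$ the \emph{response}. It is the same in both populations, and we always assume
\begin{equation}
0<F(k,l)<1 .
\end{equation}
The activities $\rho_e,\rho_i$ obey
\begin{equation}
\dot\rho_a/\mu_a=-\rho_a+\Psi(\rho_e,\rho_i),\qquad \Psi=\E F(K,L),
\label{rate}
\end{equation}
where the topology fixes the law of $(K,L)$. All our statements about networks refer to Eqs.~(\ref{rate}). The mean in-degree $c$ is a positive integer, common to all topologies.

\subsection{Erd\H{o}s--R\'enyi network}

In $\Psi_{ER}$, the numbers $K$ and $L$ are independent Poisson variables with means $cg_e\rho_e$ and $cg_i\rho_i$.

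\subsection{Regular random network}

In $\Psi_{RR}$, each of $c$ independent inputs contributes to $K$ with probability $g_e\rho_e$, to $L$ with probability $g_i\rho_i$, and otherwise to neither.

\subsection{Heterogeneous network}

Give each neuron an independent weight $W>0$ with $\E W=1$. Its in-degree is Poisson with mean $cW$, and its presynaptic neurons are chosen uniformly. Thus in $\Psi_W$, given $W$, the numbers $K$ and $L$ are independent Poisson variables with means $cWg_e\rho_e$ and $cWg_i\rho_i$. The choice $W\equiv1$ is the ER network, and Pareto weights give scale-free in-degrees.

\subsection{Parameters and sign changes}
\label{tools}

A \emph{threshold neuron} has the response
\begin{equation}
F(k,l)=\Pr(J_ek+J_il+n+\xi>\Omega).
\label{threshold}
\end{equation}
Here $J_e>0>J_i$, the noise level $n$ is $\langle n\rangle$ of Ref.~\cite{LG}, and $\xi$ has a positive density on the real line. In the \emph{Gaussian model}, $\xi$ is normal with mean zero and variance $\sigma^2$. We write $\alpha=\mu_i/\mu_e$, and $\Phi$ and $\varphi$ for the standard normal distribution function and density.

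Let $S(\psi)$ be the number of sign changes of a function $\psi$, ignoring its zeros. If $\psi_r\to\psi$ pointwise, then
\begin{equation}
S(\psi)\le\liminf_r S(\psi_r),
\label{lsc}
\end{equation}
because finitely many strict signs persist.

A probability density $q$ is PF$_r$ if $\det[q(x_a-y_b)]_{a,b=1}^s\ge0$ for all $s\le r$ and all increasing sequences $(x_a)$, $(y_b)$. The class PF$_2$ consists of the log-concave densities. A density that is PF$_r$ for all $r$ is a \emph{P\'olya frequency density}. These classes are preserved by reflection and by exponential tilting. We use three published results.

(A) Convolution with a PF$_r$ density does not increase $S(\psi)$ if $\psi$ is bounded and continuous and $S(\psi)\le r-1$ (Ref.~\cite{Karlin}, Chap.~5).

(B) If convolution with a probability measure does not increase $S(\psi)$ for any bounded continuous $\psi$, then the measure is a point mass or has a P\'olya frequency density \cite{Schoenberg2}.

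(C) Convolution with a probability measure preserves unimodality of distributions if and only if the measure is a point mass or has a log-concave density \cite{Ibragimov}.

\section{Steady states}

A steady state has $\rho_e=\rho_i=\rho$. On this diagonal each active input is excitatory with probability $g_e$, so only the averaged response
\begin{equation}
f(m)=\sum_{k=0}^m\binom mk g_e^kg_i^{m-k}F(k,m-k)
\end{equation}
matters. The steady states of network $X$ are the zeros of
\begin{equation}
D_X(\rho)=\E f(M_X)-\rho .
\end{equation}
Here $M_{RR}$ is binomial with parameters $(c,\rho)$, while $M_{ER}$ and $M_W$ are Poisson with means $c\rho$ and $c\rho W$. Each $D_X$ is continuous, with $D_X(0)>0>D_X(1)$. The functions $D_{ER}$ and $D_W$ are also defined for $\rho>1$, where they are negative. Let $Z_X$ be the number of distinct steady states.

We first compare sign changes, by passing from the RR to the ER network through randomly diluted regular networks.

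\begin{lemma}\label{rolle}
For every sequence $f$ with values in $(0,1)$, we have $S(D_{ER})\le S(D_{RR})$.
\end{lemma}

\begin{proof}
Put $u(m)=f(m)-m/c$. For an integer $r\ge c$ and $p\in[0,1]$, let
\[
b_r(p)=\E\,u(B),\qquad B\sim\mathrm{Bin}(r,p).
\]
Then $b_c=D_{RR}$. The polynomial $b_r$ satisfies $b_r(0)=f(0)>0$ and $b_r(1)=f(r)-r/c<0$. Hence $S(b_r)$ is odd.

Write $\Delta=\E[u(B+1)-u(B)]$. Conditioning on one extra trial gives $b_{r+1}=b_r+p\Delta$, and differentiation gives $b_{r+1}'=(r+1)\Delta$. Therefore
\begin{equation}
\frac{d}{dp}\,\frac{b_{r+1}(p)}{p^{r+1}}=-(r+1)\,\frac{b_r(p)}{p^{r+2}} .
\label{polar}
\end{equation}
By the mean value theorem, differentiation removes at most one sign change. Thus $S(b_r)\ge S(b_{r+1})-1$. Both counts are odd, so in fact
\begin{equation}
S(b_c)\ge S(b_{c+1})\ge S(b_{c+2})\ge\cdots .
\label{chain}
\end{equation}
For every $\rho>0$, the Poisson limit theorem gives $b_r(c\rho/r)\to D_{ER}(\rho)$. The claim follows from Eq.~(\ref{lsc}).
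\end{proof}

The function $b_r(c\rho/r)$ describes a network whose in-degree has mean $c$ and variance $c(1-c/r)$. Equation~(\ref{chain}) says that the count never rises as the variance grows along this family.

Sign changes miss the tangential zeros at which jumps occur. To count those too, we use the fact that an RR neuron never has more than $c$ active inputs.

\begin{lemma}\label{unfold}
If $D_W$ has $k$ distinct zeros, we can alter finitely many values $f(m)$ with $m>c$, keeping them in $(0,1)$, so that the new function $\widetilde D_W$ has at least $k$ sign changes. This leaves $D_{RR}$ unchanged.
\end{lemma}

\begin{proof}
Let $0<\rho_1<\dots<\rho_k$ be the zeros, and put $\pi_m(\rho)=\Pr(M_W=m)$. We claim that the vectors $(\pi_m(\rho_j))_{j=1}^k$ with $m>c$ span $\mathbb R^k$.

Suppose that $\sum_ja_j\pi_m(\rho_j)=0$ for all $m>c$. Let $\mu=\sum_ja_j\,\mathrm{Law}(c\rho_jW)$, a finite signed measure on $(0,\infty)$. The function $\int\lambda^{c+1}e^{-s\lambda}\mu(d\lambda)$ is analytic for $\mathrm{Re}\,s>0$, and it vanishes at $s=1$ with all its derivatives. By uniqueness of Laplace transforms, $\mu=0$. Integrating $\lambda^{it}$ now gives
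\[
\Big(\sum_ja_j\rho_j^{it}\Big)\E W^{it}=0
\]
for real $t$. The second factor is nonzero near $t=0$, so the first vanishes there. This forces all $a_j=0$ and proves the claim.

Some finite combination $\sum_{m>c}v_m\pi_m$ therefore equals $(-1)^j$ at $\rho_j$. Add $\epsilon v_m$ to $f(m)$, with $\epsilon>0$ small. Then $\widetilde D_W$ alternates in sign at $0,\rho_1,\dots,\rho_k$.
\end{proof}

Taking $W\equiv1$ in Lemma~\ref{unfold} and applying Lemma~\ref{rolle} to the altered sequence proves our first result.

\begin{theorem}\label{count}
For every $c$, every $g_e$ and every response,
\begin{equation}
Z_{ER}\le S(D_{RR})\le Z_{RR}.
\end{equation}
\end{theorem}

We now turn to general weights. For bounded continuous $\psi$, define
\begin{equation}
(T\psi)(t)=\E[W\psi(t+\ln W)] .
\end{equation}
Since $\E W=1$, this is convolution with a probability measure, namely the law of $\ln W$ after tilting and reflection. Let $\bar S(\psi)$ count the sign changes after a plus sign is placed before all values of $\psi$ and a minus sign after them. This count is odd when finite, and
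\begin{equation}
\bar S(\psi)+\bar S(-\psi)=2S(\psi)+2 .
\label{pad}
\end{equation}
The next lemma turns sign changes created by $T$ into steady states.

\begin{lemma}\label{realise}
Let $\psi$ be bounded and continuous, and let $k,\ell$ be integers with $\bar S(\psi)\le k$ and $\bar S(T\psi)\ge\ell$. For all large $c$ there are threshold neurons with $g_e=1$ for which $Z_{RR}\le k$ and $Z_W\ge\ell$.
\end{lemma}

\begin{proof}
Choose finitely many points $t_j$ at which the strict signs of $T\psi$ witness $\bar S(T\psi)\ge\ell$. These signs survive bounded pointwise approximation of $\psi$, which lets us simplify $\psi$.

First multiply $\psi$ by a wide nonnegative cutoff, making its support compact. Choose a smooth function $\chi$ with $\chi\psi\ge0$ that has at most $k$ zeros, all simple, and equals $1$ near $-\infty$ and $-1$ near $+\infty$. Since $\psi$ vanishes at the zeros of $\chi$, we have $\psi\chi^2/(\chi^2+\tau)\to\psi$ boundedly as $\tau\downarrow0$. Approximate $\psi\chi/(\chi^2+\tau)$ uniformly by a smooth positive function $q$ that equals a constant $q_0$ outside a compact set. We may thus assume $\psi=\chi q$.

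Fix $\epsilon>0$ with $\epsilon\sup(|\psi|+|\psi'|)<1$. For small $\delta>0$, set
\[
H_0(x)=x\,[1+\epsilon\psi(\ln(x/\delta))],\qquad H_0(0)=0 .
\]
This function is smooth and has positive derivative. It equals $(1+\epsilon q_0)x$ near $0$ and $(1-\epsilon q_0)x$ for $x\ge1/2$. Put $H=H_0+\beta$ on $[0,1]$. For small $\beta>0$, the function $H(x)-x$ is positive at $0$, negative at $1$, and has at most $k$ zeros, all simple. Extend $H$ to a $C^1$ distribution function on $\mathbb R$ with positive derivative.

For $x\ge0$ we have $|H(x)-H_0(x)|\le\beta+x\mathbf 1_{x>1}$. At $\rho_j=\delta e^{t_j}$ this gives
\begin{multline*}
\left|\frac{\E H(\rho_jW)-\rho_j}{\rho_j}-\epsilon\,T\psi(t_j)\right|\\
\le\frac{\beta}{\rho_j}+\E[W\mathbf 1_{\rho_jW>1}] .
\end{multline*}
Choose first $\delta$ and then $\beta$ small. Then $\rho_j<1$, and $\E H(\rho_jW)-\rho_j$ has the sign of $T\psi(t_j)$.

Take $g_e=J_e=1$ and $f(m)=H(m/c)$. This is the response (\ref{threshold}) when $(\Omega-n-\xi)/c$ has distribution function $H$. The function $\E f(M_{RR})$ is the Bernstein polynomial of $H$, which converges to $H$ in $C^1[0,1]$ as $c\to\infty$ \cite{Lorentz}. Hence $Z_{RR}\le k$ for large $c$. The law of large numbers gives $D_W(\rho_j)\to\E H(\rho_jW)-\rho_j$. Together with $D_W(0)>0>D_W(1)$, these signs yield $Z_W\ge\ell$.
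\end{proof}

\begin{theorem}\label{classify}
Fix the law of $W$.

(a) The implication $Z_W\ge2\Rightarrow Z_{RR}\ge2$ holds for all $c$, $g_e$ and responses if and only if $W\equiv1$ or $\ln W$ has a log-concave density. In that case $Z_W\ge2$ implies $S(D_{RR})\ge3$.

(b) The inequality $Z_W\le Z_{RR}$ holds for all $c$, $g_e$ and responses if and only if $W\equiv1$ or $\ln W$ has a P\'olya frequency density.

If either comparison fails, it fails for every large $c$ in a purely excitatory network of threshold neurons with a suitable noise distribution.
\end{theorem}

\begin{proof}
Theorem~\ref{count} covers $W\equiv1$, since $S(D_{RR})$ is odd. If $\ln W$ has density $q$, then $\E W=1$ gives
\begin{equation}
D_W(e^t)=\E D_{ER}(e^tW)=\int D_{ER}(e^s)\,q(s-t)\,ds .
\label{mix}
\end{equation}
The integral converges absolutely because $|D_{ER}(x)|\le1+x$. We may therefore apply (A) to it, by inserting nonnegative cutoffs and using Eq.~(\ref{lsc}).

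If $q$ is a P\'olya frequency density, Lemma~\ref{rolle} gives $S(D_W)\le S(D_{ER})\le S(D_{RR})$ for every $f$. Lemma~\ref{unfold} improves this to $Z_W\le S(D_{RR})$. If $q$ is log-concave and $S(D_{RR})=1$, the same steps give $Z_W\le1$. This proves sufficiency in both parts.

Conversely, suppose that the comparison in (b) holds for excitatory threshold neurons at infinitely many $c$. Lemma~\ref{realise} gives $\bar S(T\psi)\le\bar S(\psi)$ for every bounded continuous $\psi$. Add the inequalities for $\psi$ and $-\psi$. By Eq.~(\ref{pad}), $S(T\psi)\le S(\psi)$. Now apply (B), and undo the reflection and tilting.

Suppose instead that the comparison in (a) holds in the same sense. By Lemma~\ref{realise}, $\bar S(\psi)=1$ implies $\bar S(T\psi)=1$. Take $\psi=v'$, where $v$ is a smooth unimodal density with bounded derivative. Since $(Tv)'=T\psi$, the density $Tv$ is unimodal. Every unimodal distribution is a weak limit of such densities, obtained by Gaussian smoothing, and weak limits preserve unimodality. Thus $T$ preserves unimodality, and (C) completes the proof.
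\end{proof}

The logarithms of lognormal, gamma and Pareto variables have P\'olya frequency densities \cite{Karlin}, so these weights satisfy both comparisons. A uniform weight on $[1/2,3/2]$ satisfies (a) but not (b). Indeed, the Laplace transform of a P\'olya frequency density is the reciprocal of an entire function \cite{Schoenberg1}, whereas here $\E W^s=0$ at $s=-1+2\pi i/\ln3$. A weight with exactly two values satisfies neither comparison, however close the values are.

\section{Phase diagrams and dynamics}

We now vary the noise level $n$ of threshold neurons. Each $D_X$ is jointly continuous in $(\rho,n)$ and increases with $n$. The lowest and highest steady states, $\rho_-(n)$ and $\rho_+(n)$, are therefore nondecreasing. Both tend to $0$ as $n\to-\infty$ and to $1$ as $n\to\infty$.

An \emph{upward jump} is a discontinuity of $\rho_-$, and a \emph{downward jump} is a discontinuity of $\rho_+$. The \emph{bistability region} is the set of noise levels with more than one steady state. As for region II of Ref.~\cite{LG}, we do not require these states to be stable. The definitions are then independent of $\alpha$.

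\begin{theorem}\label{jumps}
Consider threshold neurons with arbitrary parameters, on the ER network or on a heterogeneous network for which $\ln W$ has a log-concave density. Its bistability region lies in the interior of that of the RR network. If it has an upward jump at $n_*$, the RR network has one at some $n>n_*$. If it has a downward jump at $n_*$, the RR network has one at some $n<n_*$.
\end{theorem}

\begin{proof}
At a jump, the two one-sided limits are distinct steady states. So let $n_*$ be any point of the bistability region. By Theorem~\ref{classify}(a), there are $\rho_1<\rho_2$ with
\begin{equation}
D_{RR}(\rho_1)<0<D_{RR}(\rho_2).
\label{witness}
\end{equation}
These inequalities persist on an interval $[n_*-\epsilon,n_*+\epsilon]$, which proves the inclusion.

At $n_*+\epsilon$, the RR network has $\rho_-<\rho_1$. At all higher noise levels $D_{RR}(\rho_2)>0$, so $\rho_-$ never equals $\rho_2$. Since $\rho_-\to1$, it must be discontinuous at some $n\ge n_*+\epsilon$. In the same way, $\rho_+$ must skip the value $\rho_1$ at some $n\le n_*-\epsilon$.
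\end{proof}

In particular, if the RR network has a single hysteresis loop, every ER jump lies strictly between its two ends.

Without a condition on $W$, the order can be reversed even in the Gaussian model. Take $g_e=J_e=1$, $\sigma=c/10$ and $n=\Omega+\eta c$. Let $W=1/2$ with probability $0.98$ and $W=51/2$ otherwise. As $c\to\infty$, $\E f(M_{RR})$ and its derivative converge to those of $\Phi(10\rho+10\eta)$, uniformly in $\rho$ and $\eta$. For $\eta\ge-1/5$, this limit exceeds $\rho+0.01$ on $[0,1/2]$. On $[1/2,1]$ its slope is at most $10\varphi(3)<1$. For large $c$, the RR network thus has one steady state and no jump at any $\eta\ge-1/5$. At $\eta=-1/5$, however,
\begin{align*}
\lim D_W(0.2)&\le0.98\,\Phi(-1)+0.02-0.2<0,\\
\lim D_W(0.5)&\ge0.98\,\Phi(0.5)-0.5>0 .
\end{align*}
By the argument following Eq.~(\ref{witness}), the heterogeneous network has an upward jump at some $\eta>-1/5$. This is above every RR jump.

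We next measure the separation of the ER and RR jumps. Put $j=J_e/\sigma$ and
\begin{equation}
G(x)=\sum_{m\ge0}e^{-j^2m^2/2}\,\frac{x^m}{m!} .
\end{equation}
On $x\ge0$, the function $xG'-G$ increases from $-1$ to $\infty$ and has one zero $x_*$, which is simple. Let $\gamma=x_*^2G''(x_*)/G(x_*)$.

\begin{proposition}\label{gap}
In the Gaussian model, fix $g_e>0$, $J_e$, $J_i$ and $\sigma$. For large $c$, both networks have a first upward jump, at noise levels $n_{ER}$ and $n_{RR}$, and
\begin{equation}
n_{RR}-n_{ER}=\frac{\gamma\,\sigma}{2c\sqrt{2\ln c}}\,[1+o(1)] .
\label{gapeq}
\end{equation}
\end{proposition}

\begin{proof}
Write $z=(\Omega-n)/\sigma$, $Q(z)=\Phi(-z)$ and $A=g_ee^{jz}$. Then $f(m)=\E Q(z-Y_m)$, where $Y_m=mj$ with probability $g_e^m$, and $Y_m\le(m-1)j$ otherwise. The ratio $\varphi(z)/Q(z)$ increases with $z$ and lies between $z$ and $z+1/z$ for $z>0$. Hence both
\[
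\frac{f(m)}{Q(z)A^m}\quad\text{and}\quad\frac{-\partial_zf(m)}{zQ(z)A^m}
\]
tend to $e^{-j^2m^2/2}$ as $z\to\infty$. For $z\ge1$, both are at most $2(e^j/g_e)^m$.

Set $\rho=x/(cA)$ with $x$ bounded, so that $c\rho\to0$. Write $\Psi_X$ for $\Psi_X(\rho,\rho)$. As $c,z\to\infty$, dominated convergence gives, for $X=ER,RR$,
\begin{gather}
\frac{\Psi_X}{Q(z)}\to G(x),\qquad
\frac{-\partial_z\Psi_X}{zQ(z)}\to G(x),\label{lim1}\\
\frac{c\,(\Psi_{ER}-\Psi_{RR})}{Q(z)}\to\frac{x^2G''(x)}2 .\label{lim2}
\end{gather}
Here $\partial_z$ is taken at fixed $\rho$, and the limits are uniform for bounded $x$. For Eq.~(\ref{lim2}) we used that
\[
c\Big[e^{-c\rho}-\frac{c(c-1)\cdots(c-m+1)}{c^m}(1-\rho)^{c-m}\Big]
\]
tends to $m(m-1)/2$ and is $O(1+m^2)$. The first limit in Eq.~(\ref{lim1}) also holds for complex $x$, so it can be differentiated in $x$.

Consequently there is $z_0$ such that, for $c,z\ge z_0$, the ratio $\Psi_X/\rho$ has exactly one critical point in the window $0<x\le2x_*$. It is a nondegenerate minimum, and its position tends to $x_*$. Let $L_X(z)$ be the logarithm of the minimum value. Its derivative is $\partial_z\ln\Psi_X$ at the minimiser. Equations~(\ref{lim1}) and (\ref{lim2}) give
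\begin{align*}
L_X(z)&=\ln[cAQ(z)G(x_*)/x_*]+o(1),\\
L_X'(z)&=-z\,[1+o(1)],\\
L_{ER}(z)-L_{RR}(z)&=\frac{\gamma}{2c}\,[1+o(1)] .
\end{align*}
For the last line, note that the difference lies between the values of $\ln(\Psi_{ER}/\Psi_{RR})$ at the two minimisers.

Enlarge $z_0$ so that $L_X'<0$. For large $c$, the function $L_X$ then has a single zero $z_X>z_0$, and $z_X\sim\sqrt{2\ln c}$. For $z>z_X$, the lowest steady state is a simple root in the window and varies continuously. For $z$ just below $z_X$, the window contains no root. Thus $z_X$ marks the first upward jump. The mean value theorem gives $z_{ER}-z_{RR}\sim\gamma/(2c\sqrt{2\ln c})$, which is Eq.~(\ref{gapeq}).
\end{proof}

The separation at the other edge of the bistability region can diverge. In the Gaussian model take $g_e=J_e=1$, fix $\sigma$, and put $\theta=\Omega-n$. At $\theta=c-\sqrt c$ and large $c$, the RR network satisfies Eq.~(\ref{witness}) with $\rho_1=1/2$ and $\rho_2=1-1/(4\sqrt c)$. Indeed, Chernoff bounds make $\Psi_{RR}$ at $\rho_1$ and $1-\Psi_{RR}$ at $\rho_2$ exponentially small in $\sqrt c$. So the RR network has a downward jump below $n=\Omega-c+\sqrt c$.

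Now fix $a>1$ and let $\theta\ge c-a\sqrt c$. By the central limit theorem, every ER steady state obeys $\rho\le\Psi_{ER}(1,1)\le1-\delta$ for some $\delta=\delta(a)>0$. On $[0,1-\delta]$, the slope of $\E f(M_{ER})$ is at most $c\,\E f(M_{ER}+1)$, which tends to zero uniformly. The ER steady state is therefore unique for $n\le\Omega-c+a\sqrt c$. The ER network is bistable at $\theta=c/2$, as the signs at $\rho=1/4$ and $3/4$ show. Thus the lower edges of the two regions differ by more than any fixed multiple of $\sqrt c$.

Finally, we show that the nesting does not extend to the other boundary in the phase diagrams, where a steady state loses stability to oscillations.

\begin{proposition}\label{hopf}
In the Gaussian model take $\sigma=c$, $\alpha=1/2$, $g_i|J_i|=b$ and $g_eJ_e=b+1$, where $b=3/\varphi(1)-2$ and $0<g_e<1$ is fixed. Let $\eta=(n-\Omega)/c$ range over $[-2,1]$. For large $c$, each network has a unique steady state, which repels on a single interval of $\eta$ and is stable outside the closure of that interval. Both ends of the ER interval lie strictly below the corresponding RR ends.
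\end{proposition}

\begin{proof}
Put $y=(b+1)\rho_e-b\rho_i$, $x=y+\eta$ and $w=c\sum_ag_a\rho_a(e^{itJ_a/c}-1)$. Fourier inversion gives
\[
\Psi_X=\Phi(\eta)+\frac1{2\pi}\int e^{it\eta-t^2/2}\,\frac{\chi_X-1}{it}\,dt ,
\]
with $\chi_{ER}=e^w$ and $\chi_{RR}=(1+w/c)^c$. For bounded complex activities, $w\to ity$ and $|w|=O(|t|)$. Also $c|\chi_{ER}-\chi_{RR}|\le|w|^2e^{|w|}/2$. Dominated convergence yields
\begin{equation}
\Psi_X\to\Phi(x),\qquad c(\Psi_{ER}-\Psi_{RR})\to\tfrac12y^2\varphi'(x).
\label{vor}
\end{equation}
The limits are locally uniform in complex $(\rho_e,\rho_i,\eta)$, so all derivatives converge too.

On the diagonal $y=\rho$, and the limiting slope is $\varphi(x)<1$. Hence the steady state is unique for large $c$. In units of $\mu_e$, its Jacobian has determinant tending to $[1-\varphi(x)]/2>0$. Its trace satisfies
\[
\tau_X=\partial_{\rho_e}\Psi_X+\tfrac12\partial_{\rho_i}\Psi_X-\tfrac32
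\to\tfrac32\Big[\frac{\varphi(x)}{\varphi(1)}-1\Big].
\]
In the limit $\eta=x-\Phi(x)$, which increases with $x$. The trace is therefore positive on one interval, whose ends tend to the simple zeros $x=\pm1$.

By Eq.~(\ref{vor}), the steady states obey
\[
c(\rho_{ER}-\rho_{RR})\to\frac{y^2\varphi'(x)}{2[1-\varphi(x)]} .
\]
Adding the effect of this displacement to the direct change in the trace, we obtain
\[
\frac{c(\tau_{ER}-\tau_{RR})}{1+b/2}\to
\frac{y^2\varphi'^2}{2(1-\varphi)}+y\varphi'+\frac{y^2\varphi''}2 .
\]
At $x=\pm1$ the right side equals
\[
y\varphi(1)\Big[\frac{y\varphi(1)}{2[1-\varphi(1)]}\mp1\Big],\qquad 0<y<1 .
\]
It is positive at $x=-1$, where the trace increases with $\eta$, and negative at $x=1$, where the trace decreases. Both ER zeros therefore come first.
\end{proof}

When the unique steady state repels, every other trajectory approaches a periodic orbit by the Poincar\'e--Bendixson theorem. In this example, each network thus oscillates at some noise level at which the other has a stable steady state.

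\section{Discussion and Conclusions}

We compared the rate equations of ER and RR networks with a common noisy response and mean degree. The RR network always has at least as many steady states, whatever the amount of inhibition. For threshold neurons this fixes the direction of the shift reported in Ref.~\cite{LG}. The proof uses only that $f$ is a sequence of probabilities strictly between $0$ and $1$. It therefore applies equally to contagion, opinion and Boolean models with the same steady-state equation.

Degree heterogeneity alone does not explain the ordering. For mixed Poisson degrees, log-concavity of the density of $\ln W$ is the exact condition for universal nesting, apart from the ER case itself. Lognormal and Pareto weights meet it, while two classes of neurons can delay the jump. The necessity statements allow arbitrary noise distributions. We have not classified the weights for Gaussian noise alone. Nor have we treated different responses in the two populations, or correlations between in- and out-degrees.

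The size of the effect suggests some caution about the numerical evidence. For $c=1000$, $J_e=1$ and $\sigma^2=10$, as in Ref.~\cite{LG}, we have $\gamma\approx0.91$. The leading term of Eq.~(\ref{gapeq}) is then about $4\times10^{-4}$, or $4\times10^{-7}$ in $\langle n\rangle/c$. This is an asymptotic estimate rather than a bound, but a shift of that size would be invisible in a phase diagram.

Two features of that study could produce a larger shift. First, its RR formula cuts off the noise at $\langle n\rangle+3\sigma$, while its ER formula does not. Second, at $\langle n\rangle=15$ and $\Omega=30$, where recurrent input is almost absent, it reports an ER steady state of $2.08\times10^{-6}$ and a simulated RR activity of $4.27\times10^{-7}$. The Gaussian weights sum to $2.07\times10^{-6}$ over the integers at least $30$, and to $4.29\times10^{-7}$ over those above $30$. This is consistent with thresholds that differ by one spike, although we cannot confirm it without the code. Theorem~\ref{jumps} establishes the reported order independently of those computations.

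\begin{thebibliography}{99}
\bibitem{LG} M. A. Lopes and A. V. Goltsev, \emph{Distinct dynamical behavior in Erd\H{o}s--R\'enyi networks, regular random networks, ring lattices, and all-to-all neuronal networks}, arXiv:1807.08129.
\bibitem{Goltsev} A. V. Goltsev, F. V. de Abreu, S. N. Dorogovtsev, and J. F. F. Mendes, Phys. Rev. E \textbf{81}, 061921 (2010).
\bibitem{Lee} K.-E. Lee, M. A. Lopes, J. F. F. Mendes, and A. V. Goltsev, Phys. Rev. E \textbf{89}, 012701 (2014).
\bibitem{Holstein} D. Holstein, A. V. Goltsev, and J. F. F. Mendes, Phys. Rev. E \textbf{87}, 032717 (2013).
\bibitem{Buendia} V. Buend\'ia \emph{et al.}, \emph{Jensen's force and the statistical mechanics of cortical asynchronous states}, arXiv:1901.08355.
\bibitem{Wainrib} G. Wainrib and M. Galtier, \emph{Regular graphs maximize the variability of random neural networks}, arXiv:1402.3555.
\bibitem{Bollobas} B. Bollob\'as, K. Gunderson, C. Holmgren, S. Janson, and M. Przykucki, Electron. J. Probab. \textbf{19}, no.~13 (2014).
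\bibitem{Hoeffding} W. Hoeffding, Ann. Math. Statist. \textbf{27}, 713 (1956).
\bibitem{Anderson} T. W. Anderson and S. M. Samuels, in \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, Vol.~1 (University of California Press, Berkeley, 1967), p.~1.
\bibitem{PS} G. P\'olya and G. Szeg\H{o}, \emph{Problems and Theorems in Analysis II} (Springer, Berlin, 1976), Part V.
\bibitem{Karlin} S. Karlin, \emph{Total Positivity}, Vol.~I (Stanford University Press, Stanford, 1968).
\bibitem{Schoenberg2} I. J. Schoenberg, \emph{On P\'olya frequency functions II}, Acta Sci. Math. (Szeged) \textbf{12}, 97 (1950).
\bibitem{Ibragimov} I. A. Ibragimov, Theory Probab. Appl. \textbf{1}, 255 (1956).
\bibitem{Lorentz} G. G. Lorentz, \emph{Bernstein Polynomials} (University of Toronto Press, Toronto, 1953).
\bibitem{Schoenberg1} I. J. Schoenberg, \emph{On P\'olya frequency functions I}, J. Analyse Math. \textbf{1}, 331 (1951).
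\end{thebibliography}
\end{document}
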